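# The Quadratic Shortest Path Problem: Polylogarithmic Approximability with Few Negative Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the quadratic shortest path problem (QSPP) with non-negative costs in a directed graph with $n$ nodes and no parallel arcs. Rostami et al. proved that it admits no approximation unless P = NP, and gave an $n$-approximation for convex objectives. We show that if the cost matrix has at most $k$ negative eigenvalues, a deterministic algorithm achieves the ratio $O(\log^2 n+k^2)$ in time $n^{O(k)}$ times a polynomial in the input size. In particular, the convex QSPP has a polynomial-time $O(\log^2 n)$-approximation, and the same ratio holds for non-convex objectives with any fixed $k$. Under the Exponential Time Hypothesis, the exponent $O(k)$ cannot be replaced by $o(k)$ for any finite ratio.

*Keywords:* Shortest path problem, Quadratic 0–1 optimization, Approximation algorithms, Negative eigenvalues, Entropy.

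## 1. Introduction

In the QSPP, a path pays a cost for each arc and for each pair of arcs that it uses. Its objective is $x^\top Qx+c^\top x$, where $x$ is the incidence vector of the path and all coefficients are non-negative.

Rostami et al. [17] showed that the general problem cannot be approximated unless P = NP. For positive semidefinite $Q$, they proved APX-hardness and gave an $n$-approximation. This leaves two questions: how far can the factor $n$ be reduced, and how much convexity does an approximation guarantee need? We address both.

### 1.1. Applications and Related Work

Convex instances arise in mean-variance routing with non-negatively correlated travel times; see [17]. They also include the $\ell_2$-shortest path problem, in which arcs carry non-negative vectors and the Euclidean norm of their sum is minimized. We quote all ratios for the squared norm.

The closest earlier work is by Makarychev, Ovsiankin and Tani [14], following work of Li, Xu and Zhang [13] on the $\ell_\infty$ norm. They obtain the ratio $O(\log n)$ in time $n^{O(\log n)}$, and $O(\log n/\log\log n)$ in larger quasi-polynomial time. Their Remark 1.6 covers all non-negative positive semidefinite matrices. Their polynomial-time results concern series-parallel graphs, and the recent algorithm in [7] is also quasi-polynomial on general graphs.

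Carlson, Makarychev and Mosenzon [6] prove hardness within a factor $\Omega(\log n/(\log\log n)^2)$, assuming $\mathrm{NP}\not\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta})$. For a related maximization problem, directed submodular orienteering, Belgi and Nutov [4] recently obtained the ratio $O(\log n)$ in polynomial time. We do not use their method.

Quadratic programs with a fixed number of negative eigenvalues were studied by Vavasis [18] and Del Pia [10]. They measure the error relative to the range of the objective, and allow at most a fixed number of integer variables. Their results therefore give no approximation ratio for the QSPP. Approximation schemes for certain objectives of fixed rank appear in [15]. We place no restriction on the rank.

### 1.2. Main Contributions

Table 1 summarizes our results. For the convex case, we reduce the polynomial-time ratio $n$ of [17] to $O(\log^2 n)$. This also gives an $O(\log n)$-approximation for the unsquared $\ell_2$ norm. We then remove the convexity assumption, at the price of a running time whose exponent is linear in the number of negative eigenvalues. We show that this price is necessary under the Exponential Time Hypothesis (ETH).

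| Objective | Earlier results | This paper |
|---|---|---|
| convex | ratio $n$ in polynomial time [17]; $O(\log n/\log\log n)$ in quasi-polynomial time [14] | ratio $O(\log^2 n)$ in polynomial time |
| at most $k$ negative eigenvalues | no finite ratio for unrestricted $k$, unless P = NP [17] | ratio $O(\log^2 n+k^2)$ in time $n^{O(k)}$; no finite ratio in time $g(k)n^{o(k)}$ under ETH |

Table 1: Approximability with non-negative costs. Factors polynomial in the input size are omitted from running times.

Like [8, 13, 14], our algorithm recursively fixes the middle node of a path. Those algorithms take quasi-polynomial time because they provide for all sequences of such choices. We keep a single flow and recompute its decomposition before each choice.

Several ingredients are borrowed. Entropy is used as a potential for conditioning in [3, 16]. Reparametrizing a path by a superadditive function is standard in the theory of $p$-variation [11]. Enumerating the negative part of a quadratic form follows [18], and the bases in Lemma 3.5 are barycentric spanners [2].

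## 2. Problem Formulation

Let $G=(V,A)$ have $n$ nodes and $m$ arcs, with source $s$ and target $t$. We assume that an $s$–$t$ path exists and that there are no loops or parallel arcs; parallel arcs can be subdivided. The symmetric matrix $Q$ and the vector $c$ are rational and non-negative.

Put $M=Q+\mathrm{Diag}(c)$ and $f(x)=x^\top Mx$. The QSPP asks for an $s$–$t$ path minimizing $f$, where we identify paths with their incidence vectors. The matrix $M$ has no more negative eigenvalues than $Q$.

A matrix is *doubly non-negative* if it is positive semidefinite and entrywise non-negative. For such $M$, the seminorm $\|x\|=\sqrt{x^\top Mx}$ is monotone on non-negative vectors. All inequalities between vectors or matrices are entrywise. We write $\mathbf 1_a$ for the unit vector of arc $a$.

We use three elementary facts.

* **(F1)** Let $P^*=(a_1,\dots,a_h)$ be a path and put $q_{a_i}=f(a_1,\dots,a_i)-f(a_1,\dots,a_{i-1})$. Then $q\ge0$, $q(P^*)=f(P^*)$, and $f(P)\le q(P)$ for every subpath $P$. This uses only $M\ge0$.
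* **(F2)** For each binary $x$, the set $\mathcal U=\{0\}\cup\{2^jM_{ab}: a,b\in A,\ 0\le j\le\lceil2\log_2m\rceil\}$ contains a number $U$ with $f(x)\le U\le2f(x)$.
* **(F3)** Symmetric Gaussian elimination computes, in polynomial time, a rational representation $M=\sum_i\lambda_iu_iu_i^\top$ with linearly independent $u_i$. The number of negative $\lambda_i$ equals the number of negative eigenvalues.

## 3. Complexity Results

### 3.1. The General QSPP

We first quantify the inapproximability result of [17] in terms of the number of negative eigenvalues.

**Theorem 3.1.** *Deciding whether a QSPP instance with at most $k$ negative eigenvalues has optimal value zero is W[1]-hard with parameter $k$, even on series-parallel graphs with polynomially bounded integer costs. Under ETH, it cannot be decided in time $g(k)n^{o(k)}$ for any computable $g$. The same lower bounds therefore hold for every finite approximation ratio.*

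*Proof.* We reduce from $h$-Clique. This problem is W[1]-hard, and under ETH it has no $g(h)\nu^{o(h)}$ algorithm on graphs with $\nu$ vertices [9]. Number the vertices $1,\dots,\nu$.

For each pair $1\le i<j\le h$, create a bundle of parallel arcs, one for each ordered pair $(u,v)$ of adjacent vertices. Such an arc $a$ *mentions* $i$ and $j$, with labels $\ell_i(a)=u$ and $\ell_j(a)=v$. Connect the bundles in series. Set $c=0$ and
$$Q_{ab}=\sum_{i\text{ mentioned by both }a\text{ and }b}(\ell_i(a)-\ell_i(b))^2 .$$
A path has cost zero exactly when its labels are consistent, that is, when they describe a clique.

The quadratic form of the $i$-th summand vanishes whenever $\sum x_a=0$ and $\sum\ell_i(a)x_a=0$, where both sums run over the arcs mentioning $i$. So the form of $Q$ vanishes on a subspace of codimension at most $2h$, and $Q$ has at most $2h$ negative eigenvalues. Subdividing the arcs adds only zero rows and columns, and gives $n=O(h^2\nu^2)$. ∎

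### 3.2. The Convex QSPP

**Theorem 3.2.** *The convex QSPP has a deterministic polynomial-time $O(\log^2 n)$-approximation algorithm.*

We derive this from a slightly more general statement, which we also need in the non-convex case. It is proved in Sections 4 and 5.

**Proposition 3.3.** *There is a deterministic polynomial-time algorithm with the following property. Its input is $G$, a doubly non-negative $M$, a rational $U>0$ and an integer $1\le\kappa\le3n^2$. Suppose that some $s$–$t$ path $P^*$ has non-negative arc weights $q,\alpha$ such that $q(P^*)\le U$, $\alpha(P^*)\le\kappa$, and*
$$f(P)\le q(P)+U\alpha(P)^2\qquad\text{for every subpath }P\text{ of }P^*.$$
*Then the algorithm returns an $s$–$t$ path of cost $O((\log^2n+\kappa^2)U)$.*

*Proof of Theorem 3.2.* A positive semidefinite matrix with zero diagonal is zero. Hence the optimum is zero exactly when some $s$–$t$ path uses only arcs with $M_{aa}=0$, and we can find such a path directly. Otherwise, run Proposition 3.3 with $\kappa=1$ for all positive $U\in\mathcal U$, and return the best path found. By (F1) and (F2), the hypothesis holds with $\alpha=0$ for some $U$ that is at most twice the optimum. ∎

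### 3.3. The QSPP with Few Negative Eigenvalues

The following is our main theorem.

**Theorem 3.4.** *The QSPP with at most $k$ negative eigenvalues can be approximated deterministically within a factor $O(\log^2n+k^2)$, in time $n^{O(k)}$ times a polynomial in the input size. All hidden constants are absolute.*

We may assume $1\le k\le m$. The idea is to replace $M$ by a doubly non-negative upper bound that is nearly tight on an optimal path. The next lemma does this without using the graph.

**Lemma 3.5.** *Within the time bound of Theorem 3.4, one can compute a list of triples $(B,M',U)$. In each triple, $B\subseteq A$, and $M'$ is a doubly non-negative matrix indexed by $B$ with $M'\ge M$ on $B\times B$. For every binary $x^*$, some triple satisfies $\operatorname{supp}x^*\subseteq B$, $U\le2f(x^*)$, and one of the following:*

1. *$U=0$ and $M'=0$.*
2. *$U>0$, and there are a symmetric matrix $M_1\ge0$ and a vector $\alpha\ge0$ with*
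$$M'\le M_1+4U\alpha\alpha^\top,\qquad x^{*\top}M_1x^*\le2U,\qquad\alpha^\top x^*\le3k.$$

*Proof.* We enumerate three objects $U$, $F$ and $w$, and identify the right choices for $x^*$ as we go. Put $S=\operatorname{supp}x^*$. We enumerate $U\in\mathcal U$, and the right choice is given by (F2).

*Step 1: Convexity on the kernel of a small integer matrix.* By (F3), we can compute a matrix $N_0$ with at most $k$ rows such that $M$ is positive semidefinite on $\ker N_0$. Enumerate the sets $F\subseteq A$ whose columns in $N_0$ are linearly independent and which satisfy $M_{ab}\le U$ for all $a,b\in F$. Let $B_0$ consist of the arcs $a$ with $M_{aa}\le U$, with $M_{ab}\le U$ for all $b\in F$, and with
$$N_0\mathbf 1_a=\sum_{b\in F}T_{ba}N_0\mathbf 1_b\quad\text{for some coefficients }|T_{ba}|\le1 .$$
Note that $F\subseteq B_0$. The right $F$ is a basis of maximum volume among the columns indexed by $S$. For this choice, Cramer's rule gives $S\subseteq B_0$.

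From now on all vectors lie in $\mathbb R^{B_0}$, and we regard $Ty$ as a vector supported on $F$. Since $y-Ty\in\ker N_0$, we have $f(y-Ty)\ge0$. Expanding gives
$$f(y)\ge-2U\|y\|_1\|Ty\|_1-U\|Ty\|_1^2. \tag{1}$$
If $U=0$, then $M$ is positive semidefinite with zero diagonal on $B_0$, so it vanishes there. In this case we output $(B_0,0,0)$.

Now let $U>0$. Put $K=3km^2$ and $N=\lfloor KT\rfloor$, rounded entrywise. For $y\in\ker N$ we have $\|Ty\|_1\le(k/K)\|y\|_1$. So (1) yields
$$f(y)\ge-\frac{U}{m^2}\|y\|_1^2\ge-\frac Um\|y\|_2^2 .$$
Thus $M_1=M+(U/m)\mathrm{Id}$, restricted to $B_0$, is positive semidefinite on $\ker N$. For the right choices, $x^{*\top}M_1x^*\le2U$.

*Step 2: A spanning set.* Enumerate the integer vectors $w\in[-mK,mK]^F$. The right choice is $w=Nx^*$. Define
$$X=\{x\in[0,1]^{B_0}:Nx=w,\ x^\top M_1x\le2U\},\qquad Y=\{y:0\le y\le x\text{ for some }x\in X\}.$$
For $x,x'\in X$ we have $(x-x')^\top M_1(x-x')\ge0$, and hence $x^\top M_1x'\le2U$. Since $M_1\ge0$,
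$$0\le y^\top M_1y'\le2U\qquad(y,y'\in Y). \tag{2}$$

Let $\Lambda$ be the set of integer points of $NY$. There are $m^{O(k)}$ candidate points $v$. We test each by minimizing $x^\top M_1x$ subject to $0\le y\le x\le1$, $Nx=w$ and $Ny=v$. The objective is convex on the affine space $Nx=w$, so this program can be solved exactly in polynomial time [12]. If $\Lambda$ is empty, discard the current choices.

Choose a basis $v_1,\dots,v_h\in\Lambda$ of $\operatorname{span}\Lambda$ in which every point of $\Lambda$ has all coefficients in $[-1,1]$. To find it, start with any basis and exchange a basis vector whenever a coefficient exceeds $1$ in absolute value. Each exchange increases the Gram determinant, which is an integer bounded by $m^{O(k)}$. We have $h\le k$, and the tests above provide $y_i\in Y$ with $Ny_i=v_i$.

Let $B=\{a\in B_0:N\mathbf 1_a\in\operatorname{span}\Lambda\}$, and write $N\mathbf 1_a=\sum_i\tau_i(a)v_i$ for $a\in B$. For the right choices, $N\mathbf 1_{S'}\in\Lambda$ for every $S'\subseteq S$. Hence $S\subseteq B$. Taking for $S'$ the arcs with positive and with negative $\tau_i$ gives
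$$\sum_{a\in S}|\tau_i(a)|\le2. \tag{3}$$

*Step 3: The upper bound.* For $a,b\in B$, put
$$\pi_a=\mathbf 1_a-\sum_i\tau_i(a)y_i,\qquad \widehat M_{ab}=\pi_a^\top M_1\pi_b,\qquad\alpha_a=\sum_i\Big(|\tau_i(a)|+\frac{(M_1y_i)_a}{2U}\Big).$$
All $\pi_a$ lie in $\ker N$, so $\widehat M$ is positive semidefinite. Expanding $\widehat M_{ab}$ and using (2) gives
$$|\widehat M_{ab}-(M_1)_{ab}|\le2U\alpha_a\alpha_b .$$
Therefore $M'=\widehat M+2U\alpha\alpha^\top$ is positive semidefinite and satisfies $M_1\le M'\le M_1+4U\alpha\alpha^\top$ on $B\times B$. We output $(B,M',U)$. For the right choices $x^*\in Y$, so (2) and (3) give $\alpha^\top x^*\le3k$.

There are $m^{O(k)}$ choices in total, and each takes $m^{O(k)}$ polynomial-time operations. ∎

*Proof of Theorem 3.4.* For a triple with $U=0$, look for any $s$–$t$ path in $(V,B)$. For a triple with $U>0$, apply Proposition 3.3 to $(V,B)$ and $M'$, with parameters $4U$ and $\kappa=3k$. Return the best path found.

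Consider the triple that Lemma 3.5 assigns to an optimal path. If $U=0$, we find a path of cost zero. Otherwise the hypothesis of Proposition 3.3 holds, with $\alpha$ from the lemma and $q$ from (F1) applied to $M_1$. Since $M\le M'$, the path obtained has cost $O((\log^2n+k^2)U)$, and $U$ is at most twice the optimum. ∎

## 4. An LP-Based Bound

In Sections 4 and 5 we work under the hypothesis of Proposition 3.3. Scale $M$ so that $U=n$, and put
$$\theta=\kappa/\sqrt n,\qquad\beta(j)=\sqrt j+\theta j .$$
We must find a path of cost $O(n\log^2n+\theta^2n^2)$.

### 4.1. The Layered Graph

Replace each arc $a$ by $4n+1$ internally disjoint paths of lengths $\ell=1,\dots,4n+1$. Each arc of the path of length $\ell$ carries the vector $\mathbf 1_a/\ell$. Add a loop at $t$ carrying the zero vector.

Unroll this graph into $5n$ layers of arcs, and keep only the nodes on paths from the first copy of $s$ to the last copy of $t$. Call the result $\Gamma$. It has polynomial size and no parallel arcs. An arc $e$ of $\Gamma$ has tail $e^-$, head $e^+$ and vector $b_e\in\mathbb R^A_{\ge0}$.

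The vectors along a source–sink path of $\Gamma$ sum to the multiplicity vector of an $s$–$t$ walk in $G$. This walk contains an $s$–$t$ path of no larger cost. It therefore suffices to find a cheap path in $\Gamma$.

**Lemma 4.1.** *There is a source–sink path in $\Gamma$ on which the vectors of any $j$ consecutive arcs have a sum of seminorm at most $\beta(j)$.*

*Proof.* Follow $P^*$, using for arc $a$ the replacement of length $\ell_a=\lfloor3q_a+n\alpha_a/\kappa\rfloor+1$. These lengths sum to at most $5n$. Fill the remaining layers with the loop.

A subpath $P$ of $P^*$ that is represented by $j$ arcs has $q(P)\le j/3$ and $\alpha(P)\le j\kappa/n$. Its seminorm is therefore at most $\sqrt{j/3}+\theta j$. The same bound holds for $j$ arcs within one replacement, because
$$\frac j{\ell_a}\Big(\sqrt{\ell_a/3}+\theta\ell_a\Big)\le\sqrt{j/3}+\theta j .$$
Apart from loops, any segment consists of at most three parts of these two kinds. The triangle and Cauchy–Schwarz inequalities finish the proof. ∎

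Let $L=2^d$ be the smallest power of two with $L\ge10n$. We call $1,\dots,L$ *slots*. The *dyadic intervals* are obtained from the set of all slots by repeated halving.

For a dyadic interval $I$ with $|I|=2R\ge2$ and a slot $i\in I$, let $r_I(i)\in\{1,\dots,R\}$ be the position of $i$ in its half, counted from the middle of $I$. Define
$$\varepsilon_I(i)=\frac{\lceil\sqrt{R/r_I(i)}\,\rceil}{12d}.$$
The numerator has average at most $3$ over $I$, and each slot lies in $d$ such intervals. By Markov's inequality, at least $L/2$ slots satisfy
$$\sum_{I\ni i}\varepsilon_I(i)\le\frac12. \tag{4}$$

Assign the $5n$ arc layers, in order, to distinct slots satisfying (4), and leave the other slots empty. Let $E_i$ be the set of arcs in slot $i$, and let $V_i$ be the node layer reached after the first $i$ slots. Thus $V_i=V_{i-1}$ if slot $i$ is empty. For an interval $J$ of slots and arc values $z$, write
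$$E_J=\bigcup_{i\in J}E_i,\qquad z[J]=\sum_{e\in E_J}z_eb_e .$$

### 4.2. The Relaxation

To obtain a linear program, we approximate $\|\cdot\|$ by a polyhedral seminorm. In (F3) all $\lambda_i$ are now non-negative. Choose rationals $\hat\lambda_i\in[\sqrt{\lambda_i}/2,\sqrt{\lambda_i}]$ and a polynomial-size family of four-wise independent uniform signs $\zeta_i$ [1]. For a vector $\xi$, put
$$Z=\sum_i\zeta_i\hat\lambda_iu_i^\top\xi,\qquad\|\xi\|'=\mathbb E|Z| .$$
We have $\|\xi\|^2/4\le\mathbb EZ^2\le\|\xi\|^2$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. Hölder's inequality, as in the fourth moment method [5], gives $\|\xi\|/4\le\|\xi\|'\le\|\xi\|$.

The variables of the relaxation are a unit source–sink flow $x$ in $\Gamma$, and vectors $\xi^J_e\in\mathbb R^A$ for all intervals $J$ and all $e\in E_J$. The constraints are
$$\xi^J_e\ge x_eb_e,\qquad\|\xi^J_e\|'\le\lceil\beta(|J|)\rceil x_e, \tag{5}$$
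$$\sum_{e^+=v}\xi^J_e=\sum_{e^-=v}(\xi^J_e-x_eb_e). \tag{6}$$
Constraint (6) is imposed at each node $v$ that is both a head and a tail of arcs in $E_J$.

This is a linear program of polynomial size. The path of Lemma 4.1 gives a feasible solution: on this path, let $\xi^J_e$ be the sum of its vectors in $J$ up to and including $e$, and set all variables of other arcs to zero.

We compute a feasible solution and keep it fixed. If none exists, the hypothesis of Proposition 3.3 fails and we stop. By (5) and monotonicity,
$$\|\xi^J_e-x_eb_e\|\le\|\xi^J_e\|\le8\beta(|J|)x_e,\qquad\text{and}\qquad\|b_e\|\le8\beta(1)\ \text{ if }x_e>0. \tag{7}$$

### 4.3. Bounding the Cost of Other Flows

The relaxation also bounds the cost of flows that are close to a slowly varying multiple of $x$. A *state* $(z,y,\rho)$ consists of:

* a unit source–sink flow $z$ whose support is contained in that of $x$;
* arc values $y$ with $z/2\le y\le2z$;
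* non-negative node values $\rho$.

Its *variation* in slot $i$ is
$$D_i=\sum_{e\in E_i}\big(|y_e-x_e\rho(e^-)|+|y_e-x_e\rho(e^+)|\big).$$
For a dyadic interval $I=\{i_0+1,\dots,i_1\}$, define
$$w_I(i)=\sqrt{|I|\cdot\min\{i-i_0,\ i_1+1-i\}},\qquad W_I=\sum_{i\in I}w_I(i)D_i .$$

**Lemma 4.2.** *There is an absolute constant $C$ such that, for every state and every dyadic interval $I$,*
$$\|z[I]\|^2\le C\big(|I|+\theta^2|I|^2+W_I\big).$$

*Proof.* First consider any interval $J$. Put $\varphi_e=y_e/x_e$, with $\varphi_e=0$ if $x_e=0$. Let $\tilde\rho$ equal $\rho$ at the nodes where (6) is imposed, and zero elsewhere. Multiplying (6) by $\tilde\rho(v)$ and summing over $v$ shows that
$$y[J]=\sum_{e\in E_J}\big(\varphi_e-\tilde\rho(e^+)\big)\xi^J_e-\sum_{e\in E_J}\big(\varphi_e-\tilde\rho(e^-)\big)(\xi^J_e-x_eb_e).$$
The values $y_e$ sum to at most $2$ in each of the first and last arc layers of $J$. Hence (7) and $z\le2y$ give
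$$\|z[J]\|\le16\beta(|J|)\Big(4+\sum_{i\in J}D_i\Big). \tag{8}$$

For $|I|=1$ the lemma follows from (7). Otherwise, scan one half of $I$ from the middle outwards, so that $w_I$ is non-increasing. Cut this half into blocks $J_1,J_2,\dots$, closing a block as soon as its total variation reaches $1$. Applying (8) to a block without its last slot, and (7) to that slot, gives $\|z[J_h]\|\le88\beta(|J_h|)$.

Let $\omega_h$ be the largest weight $w_I(i)$ in $J_h$. Then $\omega_1\le|I|$. Since each closed block has variation at least $1$, we also have $\omega_{h+1}\le\sum_{i\in J_h}w_I(i)D_i$. Consequently,
$$\sum_h\omega_h\le|I|+W_I,\qquad\sum_h\frac{|J_h|}{\omega_h}\le\sum_{j=1}^{|I|/2}\frac1{\sqrt{|I|\,j}}\le2 .$$
By Cauchy–Schwarz, $\sum_h\sqrt{|J_h|}\le\sqrt{2(|I|+W_I)}$. Adding both halves gives
$$\|z[I]\|\le88\Big(\theta|I|+2\sqrt{2(|I|+W_I)}\Big),$$
so $C=16\cdot88^2$ suffices. ∎

## 5. The Rounding Algorithm

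We turn $x$ into a path by repeatedly fixing a middle node. Each such choice creates variation. We show that the variation can be charged to the resulting decrease in entropy.

### 5.1. Splitting a Flow

Consider $R$ consecutive slots, renumbered $1,\dots,R$, and a unit flow $z$ from $V_0$ to $V_R$. Delete the nodes and arcs without flow. Let $z(v)$ be the flow through $v$, and put $\mu_\sigma=z(\sigma)$ for $\sigma\in V_0$. For each non-empty slot $r$, a rational $\varepsilon_r\in(0,1/2]$ is given.

A *splitting* consists of flows $z^\sigma$ of value $\mu_\sigma$ from $\sigma$ to $V_R$, one for each $\sigma\in V_0$, and a probability vector $p(v)=(p_\sigma(v))_{\sigma\in V_0}$ for each node $v$. We require $p(v)=\mu$ on $V_R$, and
$$\sum_\sigma z^\sigma_e=z_e,\qquad|z^\sigma_e-z_ep_\sigma(e^-)|\le\varepsilon_rz_ep_\sigma(e^-)\qquad(e\in E_r). \tag{9}$$
Define
$$\Delta_r=\frac12\sum_{e\in E_r}z_e\|p(e^-)-p(e^+)\|_1,\qquad\gamma_j=\sum_\sigma\sum_{v\in V_j}z^\sigma(v)\ln\frac{z^\sigma(v)}{\mu_\sigma z(v)} .$$
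Thus $\gamma_j\ge0$ is the mutual information between the starting node and the node visited in $V_j$. Empty slots contribute zero to all sums over $r$.

**Lemma 5.1.** *A splitting minimizing $\sum_r\varepsilon_r\Delta_r$ exists and can be computed by linear programming. Every such splitting satisfies*
$$\sum_{r=1}^Rr\,\varepsilon_r\Delta_r\le R+\sum_{j=0}^{R-1}\gamma_j .$$

*Proof.* We first prove the following claim. Fix $j$ such that some slot after $j$ is non-empty. Let supplies $\eta_\sigma(v)\ge0$ on $V_j$ be given, with $\sum_\sigma\eta_\sigma(v)=z(v)$ and $\sum_v\eta_\sigma(v)=\mu_\sigma$. Then there are flows with these supplies, and vectors $p(v)$ on $V_j,\dots,V_R$, which satisfy (9) after slot $j$, have $p=\mu$ on $V_R$, and obey
$$\sum_{r>j}\varepsilon_r\Delta_r\le\gamma:=\sum_{\sigma,v}\eta_\sigma(v)\ln\frac{\eta_\sigma(v)}{\mu_\sigma z(v)}. \tag{10}$$

Dualize the flow balance equations with multipliers $\psi_\sigma(v)$, setting $\psi=0$ on $V_R$. The remaining constraints define a non-empty compact polyhedron. By linear programming duality, it suffices to find, for every $\psi$, a point of this polyhedron at which
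$$\mathcal L=\sum_{r>j}\varepsilon_r\Delta_r+\sum_{\sigma,e}z^\sigma_e\big(\psi_\sigma(e^+)-\psi_\sigma(e^-)\big)+\sum_{\sigma}\sum_{v\in V_j}\eta_\sigma(v)\psi_\sigma(v)$$
is at most $\gamma$.

Choose
$$p_\sigma(v)=\frac{\mu_\sigma\exp\psi_\sigma(v)}{\Omega(v)},\qquad\Omega(v)=\sum_\sigma\mu_\sigma\exp\psi_\sigma(v).$$
On $V_R$ this gives $\Omega=1$ and $p=\mu$. For $e\in E_r$, put $\delta_{e\sigma}=\ln(p_\sigma(e^-)/p_\sigma(e^+))$. Let $\chi_\sigma$ be $1$ if $\delta_{e\sigma}>0$ and $0$ otherwise, and let $\bar\chi=\sum_\sigma p_\sigma(e^-)\chi_\sigma$. The values
$$z^\sigma_e=z_ep_\sigma(e^-)\big(1+\varepsilon_r(\chi_\sigma-\bar\chi)\big)$$
are non-negative and satisfy (9).

Substitute $\psi_\sigma(v)=\ln(p_\sigma(v)/\mu_\sigma)+\ln\Omega(v)$ into $\mathcal L$. The terms containing $\ln\Omega$ cancel, because $z$ is a flow. Thus
$$\mathcal L=\sum_{r>j}\varepsilon_r\Delta_r-\sum_{\sigma,e}z^\sigma_e\delta_{e\sigma}+\sum_\sigma\sum_{v\in V_j}\eta_\sigma(v)\ln\frac{p_\sigma(v)}{\mu_\sigma}.$$
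The last sum is at most $\gamma$ by Gibbs' inequality. For each $e\in E_r$,
$$\begin{aligned}\sum_\sigma z^\sigma_e\delta_{e\sigma}&=z_e(1-\varepsilon_r\bar\chi)\sum_\sigma p_\sigma(e^-)\delta_{e\sigma}+\varepsilon_rz_e\sum_{\sigma:\,\delta_{e\sigma}>0}p_\sigma(e^-)\delta_{e\sigma}\\&\ge\frac{\varepsilon_rz_e}2\|p(e^-)-p(e^+)\|_1 .\end{aligned}$$
Here the first sum on the right is a relative entropy, so it is non-negative. For the second sum we used $a\ln(a/b)\ge a-b$. Hence $\mathcal L\le\gamma$, which proves the claim.

The case $j=0$ shows that a splitting exists; if all slots are empty, this is trivial. The minimization is a linear program.

Now take an optimal splitting and any $j$ as in the claim. Replace the part after slot $j$ by the solution of (10) for the supplies $\eta_\sigma(v)=z^\sigma(v)$. The result is again a splitting, since (9) involves $p$ only at tails. Among the slots up to $j$, only the last non-empty one can change its contribution, and by at most $1$. Optimality therefore implies
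$$\sum_{r>j}\varepsilon_r\Delta_r\le\gamma_j+1 .$$
This also holds if all slots after $j$ are empty. Summing over $j=0,\dots,R-1$ proves the lemma. ∎

### 5.2. Fixing a Middle Node

We maintain a state and a partition $\mathcal P$ of the slots into dyadic intervals. In each node layer at an end of an interval of $\mathcal P$, the flow $z$ uses only one node. Initially $z=y=x$ and $\rho=1$, and $\mathcal P$ consists of the single interval $I_0=\{1,\dots,L\}$.

Let $H(z)$ be the sum, over $i=0,\dots,L$, of the Shannon entropies of the distributions $(z(v))_{v\in V_i}$, using natural logarithms. Our potential is
$$\Psi=\|z[I_0]\|^2+6C\sum_{I\in\mathcal P}W_I+768\,Cd\,H(z).$$

Take $I\in\mathcal P$ with $|I|=2R\ge2$. Apply Lemma 5.1 to its right half, and to its left half with all arcs reversed. In both cases use $\varepsilon_r=\varepsilon_I(i)$, where $r=r_I(i)$.

Both splittings are indexed by the nodes $\sigma$ of the middle layer with $\mu_\sigma=z(\sigma)>0$. They agree on this layer. Indeed, if both halves contain arcs, (9) forces $p(\sigma)$ to be the point mass at $\sigma$. Otherwise there is only one node $\sigma$. At all nodes where $p$ is still undefined, set $p(v)=\mu$.

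For $e\in E_I$, let $\hat e$ be the endpoint nearer to the middle layer. For each $\sigma$, define
$$z'_e=\frac{z^\sigma_e}{\mu_\sigma},\qquad y'_e=\frac{y_ep_\sigma(\hat e)}{\mu_\sigma}\quad(e\in E_I),\qquad\rho'(v)=\frac{\rho(v)p_\sigma(v)}{\mu_\sigma}.$$
All other arc values stay unchanged, and $I$ is replaced in $\mathcal P$ by its halves $I_1$ and $I_2$.

Since $z$ uses a single node at each end of $I$, the vector $z'$ is a unit flow. It uses only $\sigma$ in the middle layer. By (9), on an arc $e\in E_i$ either $z'_e$ and $y'_e$ both vanish, or the ratio $z_e/y_e$ is multiplied by a factor in $[1-\varepsilon_I(i),1+\varepsilon_I(i)]$. By (4), the product of these factors over the entire algorithm lies in $[1/2,2]$. Thus $(z',y',\rho')$ is a state.

**Lemma 5.2.** *If $\sigma$ is drawn from $\mu$, then the new potential satisfies*
$$\mathbb E\Psi'\le\Psi+O(d|I|+\theta^2|I|^2).$$

*Proof.* The values of $\rho$ do not change in the end layers of $I$ or beyond them. So the variation outside $I$ is unchanged. For $e\in E_I$ and either endpoint $v$,
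$$\begin{aligned}\mathbb E|y'_e-x_e\rho'(v)|&=\sum_\sigma|y_ep_\sigma(\hat e)-x_e\rho(v)p_\sigma(v)|\\&\le|y_e-x_e\rho(v)|+y_e\|p(\hat e)-p(v)\|_1 .\end{aligned}$$
Since $y\le2z$, it follows that $\mathbb ED'_i\le D_i+4\Delta_i$ for $i\in I$. Here $\Delta_i$ denotes the value of $\Delta$ for slot $i$ in the splitting of its half.

Put $g=H(z)-\mathbb EH(z')$. The expected entropy decrease in each node layer of $I$ equals the corresponding $\gamma_j$. The two splittings count the middle index twice and every other index at most once. So their values $\gamma_j$ sum to at most $2g$. Lemma 5.1 and the definition of $\varepsilon_I$ give
$$\sum_{i\in I}\sqrt{R\,r_I(i)}\,\Delta_i\le12d\sum_{i\in I}r_I(i)\,\varepsilon_I(i)\,\Delta_i\le12d\,(|I|+2g).$$

The weight of slot $i$ in its half is at most $w_I(i)/\sqrt2$, and also at most $\sqrt{R\,r_I(i)}$. Writing $W'=W'_{I_1}+W'_{I_2}$, we obtain
$$\mathbb EW'\le W_I/\sqrt2+48d\,(|I|+2g). \tag{11}$$

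Next, $\mathbb Ez'=z$, and only the arcs of $I$ are random. The variance identity and Lemma 4.2, applied to $I_1$ and $I_2$, yield
$$\mathbb E\|z'[I_0]\|^2-\|z[I_0]\|^2\le\mathbb E\|z'[I]\|^2\le2C\big(|I|+\theta^2|I|^2+\mathbb EW'\big).$$
Combining this with (11) and $8/\sqrt2<6$, we get
$$\begin{aligned}\mathbb E\Psi'-\Psi&\le2C(|I|+\theta^2|I|^2)+8C\,\mathbb EW'-6CW_I-768\,Cd\,g\\&\le2C(|I|+\theta^2|I|^2)+384\,Cd\,|I| .\qquad∎\end{aligned}$$

### 5.3. The Complete Procedure

Starting from the initial state, repeat the following steps until all intervals of $\mathcal P$ are singletons.

* *Step 1.* Choose $I\in\mathcal P$ with $|I|\ge2$, and compute the two splittings.
* *Step 2.* Evaluate $\Psi'$ for each $\sigma$ within additive error $1$, and move to the state with the smallest computed value.
* *Step 3.* Decompose $z$ into at most $|E_{I_0}|$ paths. Round their weights up or down to multiples of $1/K'$, keeping their sum equal to $1$. Rescale each $y_e$ by the same factor as $z_e$.

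*Proof of Proposition 3.3.* Step 3 only serves to control the size of the numbers. It does not enlarge the support of $z$, and it preserves the ratios $z_e/y_e$ on the remaining support. It changes $z$ by at most $L|E_{I_0}|/K'$ in $\ell_1$ norm, and $y$ by at most twice this amount. By (7), all $\|b_e\|$ on the support are polynomially bounded in $n$. Moreover, $|a\ln a-b\ln b|\le2\sqrt{|a-b|}$ on $[0,1]$. Hence a suitable integer $K'=n^{O(1)}$ ensures that Step 3 changes $\Psi$ by at most $1$.

The linear programs in Step 1 depend only on $z$ and the numbers $\varepsilon_I(i)$, so they have polynomial size. Each ratio $y_e/z_e$ and each value $\rho(v)$ is a product of at most $d$ numbers of polynomial size. There are $L-1$ iterations, so the algorithm runs in polynomial time.

Initially all variations vanish, and each layer has $n^{O(1)}$ nodes. By Lemma 4.2, the initial potential is $O(dL\log n+\theta^2L^2)$. By Lemma 5.2, processing $I$ increases the potential by $O(d|I|+\theta^2|I|^2)$. Summed over all dyadic intervals, the increase is $O(d^2L+\theta^2L^2)$.

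At the end, $z$ uses one node in every layer, so it is a path of $\Gamma$. All terms of $\Psi$ are non-negative, $L=O(n)$ and $d=O(\log n)$. Therefore
$$\|z[I_0]\|^2\le\Psi=O(n\log^2n+\theta^2n^2)=O\big((\log^2n+\kappa^2)U\big).$$
By Section 4.1, this yields the required path in $G$. ∎

## 6. Conclusion

We have shown that the QSPP with non-negative costs and any fixed number $k$ of negative eigenvalues has a deterministic polynomial-time $O(\log^2n)$-approximation. Under ETH, the linear dependence of the running-time exponent on $k$ is optimal. Lemma 3.5 does not use the path structure, so it applies to non-negative quadratic objectives over other sets of binary vectors as well.

We have not determined the best polynomial-time ratio. Even in the convex case, a gap remains between our $O(\log^2n)$ and the conditional lower bound $\Omega(\log n/(\log\log n)^2)$ of [6].
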